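# Testing graph properties from quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, Naik and Slote showed that triangle-freeness of a Boolean function can be tested from constantly many copies of its function state. We ask what happens to triangle-freeness of graphs, and to graph properties in general, when the function is the adjacency matrix of an $n$-vertex graph. The answer is governed by vertex degrees. For each $k\ge2$, $O(n^{1-1/k})$ copies reveal the density of every fixed pattern of maximum degree at most $2k$. Graph limits that agree on these densities cannot be told apart with $o(n^{1-1/(k+1)})$ copies.

**Subgraph-freeness.** We determine the copy complexity of testing $H$-freeness, up to constant factors, for every $H$. It is $\Theta(\sqrt n)$ for $K_3$, $K_4$ and $K_5$, and $\Theta(n^{2/3})$ for $K_6$. Classical testers need $\Omega(n)$ samples for each of these.

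**A classification of exponents.** For every hereditary property and every $\varepsilon$ outside a sequence tending to zero, the copy complexity is $\Theta(n^{1-1/k})$ for some integer $k$.

**Colorings and cuts.** Bipartiteness and 3-colorability take $\Theta(\sqrt n)$ copies. Estimating the maximum cut density to within $\varepsilon$ takes $n^{1-\Theta(\varepsilon)}$ copies.

**Constantly many copies.** An arbitrary graph property can be tested from $O(1)$ copies exactly when it is robustly determined by the densities of paths and even cycles.

## 1 Introduction

In *passive quantum testing*, introduced by Caro, Naik and Slote [CNS24], a tester sees a Boolean function $f$ only through copies of the function state $|f\rangle\propto\sum_x|x,f(x)\rangle$. Two of their results are our starting point. First, $O(1)$ copies suffice to test whether $f$ is triangle-free, meaning that $f(x)=f(y)=f(x+y)=1$ has no solution. Second, $\Omega(\sqrt N)$ copies are needed to detect a large common intersection of three subsets of $[N]$, although two subsets are easy.

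Triangle-freeness of functions is the Cayley graph case of a much older problem about graphs. A graph $G$ on $[n]$ with adjacency matrix $A$ has the function state
$$|G\rangle=\frac1n\sum_{u,v\in[n]}|u,v,A_{uv}\rangle ,$$
and distance between adjacency functions is the distance of the dense graph model [GGR98]. This suggests a question:

> *Which subgraphs can be seen in the function state of a graph, and how many copies does each one cost?*

Two edges meet at each vertex of a triangle, and three meet at each vertex of $K_4$. One might therefore expect triangles to be easy and $K_4$ to be hard. In fact they cost the same. Table 1 collects examples of our bounds.

| Task | Function states | Classical samples | Classical queries |
|---|---|---|---|
| Density of an even cycle | $O(1)$ | $\Omega(n)$ | $O(1)$ |
| Triangle-freeness | $\Theta(\sqrt n)$ | $\Omega(n)$ | $O(1)$ |
| $K_r$-freeness, $r\ge4$ | $\Theta(n^{1-1/\lfloor r/2\rfloor})$ | $\Omega(n)$ | $O(1)$ |
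| 2- and 3-colorability | $\Theta(\sqrt n)$ | $\Omega(n)$ | $O(1)$ |
| $q$-colorability, $q\ge4$ | $\Omega(n^{1-1/\lceil q/2\rceil})$, $O(n^{1-1/(q-1)})$ | $\Omega(n)$ | $O(1)$ |
| Maximum cut density | $n^{1-\Theta(\varepsilon)}$ | $\Omega(n)$ | $O(1)$ |

**Table 1: Graph problems in three access models.** Here $\varepsilon$ is a small constant. The function state bounds are Theorems 1 and 3, and the sample bounds are Remark 12. The query bounds are known [GGR98, AS08].

Throughout, $n\to\infty$, and implicit constants may depend on $\varepsilon$ and on the pattern or property.

### 1.1 Subgraph-freeness: the role of the maximum degree

The *density* $t(F,G)$ is the probability that a uniformly random map $V(F)\to V(G)$ is a homomorphism. We sort patterns into classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$:

- $\mathcal F_1$ consists of the disjoint unions of paths and even cycles, where a single vertex counts as a path.
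- $\mathcal F_k$, for $k\ge2$, consists of the graphs of maximum degree at most $2k$.

Let $\kappa(F)$ be the least $k$ with $F\in\mathcal F_k$. The *core* of $H$ is a smallest subgraph of $H$ to which $H$ has a homomorphism.

**Theorem 1.** *Let $H$ be a graph with at least one edge, and let $K$ be its core. For every sufficiently small constant $\varepsilon>0$:*

*(i) estimating $t(H,G)$ to within $\varepsilon$ takes $\Theta(n^{1-1/\kappa(H)})$ copies of $|G\rangle$;*

*(ii) testing $H$-freeness with distance parameter $\varepsilon$ takes $\Theta(n^{1-1/\kappa(K)})$ copies.*

*The upper bounds hold for every constant $\varepsilon>0$.*

The algorithm starts from the birthday bound. Among $O(n^{1-1/k})$ copies, some $k$ share their first vertex. We find these copies without measuring that vertex, which leaves a superposition of $k$-edge stars. A SWAP test glues two such stars at their centers, giving degree $2k$. Dense patterns cannot be assembled this way, but their subdivisions can, and polynomial approximation recovers a pattern's density from those of its subdivisions.

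For the lower bound, with $o(n^{1-1/(k+1)})$ copies it is unlikely that any vertex occurs more than $k$ times. A row and a column of the density matrix then involve at most $2k$ edges at each vertex.

### 1.2 A classification of exponents

The same two arguments apply to every *hereditary* property, that is, every property closed under deleting vertices. We assume that it contains graphs of every order. They also apply to every *estimable* parameter, meaning one that can be estimated from a random induced subgraph of constant size (see Appendix A).

**Theorem 2.** *For every hereditary property there are numbers $\varepsilon_1\ge\varepsilon_2\ge\cdots\to0$ such that testing it with distance parameter $\varepsilon>0$*

*(i) is possible with $O(n^{1-1/k})$ copies if $\varepsilon>\varepsilon_k$, and*

*(ii) requires $\Omega(n^{1-1/(k+1)})$ copies if $\varepsilon<\varepsilon_k$.*

*The same holds for estimating any estimable parameter to within $\varepsilon$.*

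Away from the thresholds, the only possible complexities are therefore $1,\sqrt n,n^{2/3},n^{3/4},\dots$. By Theorem 1, all of them occur.

### 1.3 Colorings and cuts

Minimal obstructions to 3-colorability, such as odd wheels, have unbounded degree. Even so, the exponent for colorability stays bounded away from $1$ as $\varepsilon\to0$. This fails for the maximum cut density $\mathrm{mc}(G)=\max_S e(S,S^c)/n^2$.

**Theorem 3.** *(i) For $q\ge2$ and every constant $\varepsilon>0$, $q$-colorability can be tested from $O(n^{1-1/\max\{2,q-1\}})$ copies. For small constant $\varepsilon$, it requires $\Omega(n^{1-1/\max\{2,\lceil q/2\rceil\}})$ copies.*

*(ii) There are absolute constants $c,C>0$ such that, for every small constant $\varepsilon$, estimating $\mathrm{mc}(G)$ to within $\varepsilon$ is possible with $O(n^{1-c\varepsilon})$ copies and requires $\Omega(n^{1-C\varepsilon})$ copies.*

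The proof, in Section 5, shows that densities of patterns of degree at most $d$ determine the joint moments of the eigenfunctions up to order $d$. We use these moments to transfer colorings and cuts from one graph limit to another.

### 1.4 Constantly many copies

Blais and Yoshida [BY19] characterized the properties testable from $O(1)$ classical samples. For graphs, these are essentially the properties determined by edge density. A quantum analogue is posed as an open problem in [CNS24]. We solve it for graph properties, hereditary or not.

**Theorem 4.** *A graph property $\mathcal P$ is testable from $O(1)$ copies with distance parameter $\varepsilon$ if and only if there is an $r$ with the following property. For all $n\ge r$, any $n$-vertex graph in $\mathcal P$ and any $n$-vertex graph $\varepsilon$-far from $\mathcal P$ differ by more than $1/r$ in the density of some path or even cycle with at most $r$ vertices.*

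### 1.5 Outlook and future directions

**More colors.** The bounds of Theorem 3(i) match only for $q\le3$. For 4-colorability, Theorem 2 leaves two candidates at small $\varepsilon$, namely $\Theta(\sqrt n)$ and $\Theta(n^{2/3})$.

**Dependence on $\varepsilon$.** Our results concern the dependence on $n$. The constants in Theorem 2 come from compactness, and we make no claim about the cost of its classical postprocessing.

**Unentangled measurements.** Our collision measurement acts jointly on many copies. It would be interesting to know the exponents when copies must be measured one at a time.

### 1.6 Related work

**Testing from quantum data.** The closest work is [CNS24]. Our lower bound extends its projection onto the distinct subspace, a technique also used for pseudorandom states [JLS18]. Lemma 8 adapts its use of the SWAP test on subset states. Naik [Nai26] has since proved tight bounds for monotonicity, and Alrabiah, Arunachalam, Grewal and Wright [AAGW26] proved lower bounds for low-degree testing. Havlicek, Docter and Khot [HDK26] study planted clique detection from phase states of adjacency matrices. We know of no earlier work on dense graph property testing from function states.

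**Classical samples and quantum queries.** Sample-based testing is studied in [GGR98, GR16]. In a related model of edge distributions, Fei [Fei26] shows that bipartiteness and other homomorphism properties take $\Theta(n)$ samples. Deriving exponents $1-1/k$ from matching moments is a classical idea [RRSS09, Val11]. For moment matching with quantum queries, see [KMSS26].

**Homomorphism indistinguishability.** Roberson [Rob22] showed that homomorphism counts from graphs of bounded degree do not determine the count from any graph of larger degree. Lemma 11 is a one-vertex version of his construction, which is of Cai–Fürer–Immerman type [CFI92]. Replacing an edge by a combination of paths is the "connector" idea of Lovász and Szegedy [LS09], used also by Dvořák [Dvo10]. We need an approximate form that is uniform in the graph. Invariant theory of the orthogonal group was applied to graph parameters by Szegedy [Sze07].

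## 2 Passive quantum upper bounds for graphs

### 2.1 Defining passive quantum graph testing

Graphs are finite and simple, and properties are closed under isomorphism. Write $d_{\mathcal P}(G)$ for the least fraction of the $n^2$ entries of $A$ that must be changed to reach a graph in $\mathcal P$.

**Definition 5.** A *tester* for $\mathcal P$ measures $|G\rangle^{\otimes m}$. With probability at least $2/3$, it accepts if $G\in\mathcal P$ and rejects if $d_{\mathcal P}(G)\ge\varepsilon$.

A pattern $F$ is *$k$-visible* if, for all $\eta,\delta>0$, some algorithm uses $O(n^{1-1/k})$ copies and, for every $G$, outputs $t(F,G)\pm\eta$ with probability at least $1-\delta$.

**Theorem 6.** *Every $F\in\mathcal F_k$ is $k$-visible.*

### 2.2 Distilling and gluing stars

**Lemma 7 (Coherent collisions).** *Fix $j\ge1$ and $\eta>0$. Let $|\psi\rangle=n^{-1/2}\sum_{u\in[n]}|u\rangle|\phi_u\rangle$, where the $|\phi_u\rangle$ are unknown unit vectors. For large $n$, one can convert $O(n^{1-1/j})$ copies of $|\psi\rangle$ into a state within trace distance $\eta$ of*
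$$|\psi_j\rangle=n^{-1/2}\sum_u|u\rangle|\phi_u\rangle^{\otimes j}.$$

*Proof.* Assume $j\ge2$ and take $m=\lceil Cn^{1-1/j}\rceil$ copies. Their first registers hold labels $u_1,\dots,u_m$. Perform the projective measurement whose outcome is the partition of $[m]$ into classes of equal labels. The outcome is distributed as for independent uniform labels.

Let $Y$ count the $j$-subsets of $[m]$ on which the label is constant. Then $\mathbb EY\to C^j/j!$. Subsets sharing at most one element give independent indicators. Any other two distinct subsets have a union of size $s$ with $j<s<2j$, and such pairs contribute $O(m^sn^{1-s})=o(1)$ to the variance. Hence $\operatorname{Var}Y\le\mathbb EY+o(1)$, and
$$\Pr[Y=0]\le j!/C^j+o(1).$$
A class larger than $j$ occurs with probability $O(m^{j+1}n^{-j})=o(1)$. So for large $C$, a class of size exactly $j$ exists with probability at least $1-\eta/2$.

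Choose such a class. The current state is a uniform superposition over injective labelings of the classes. Measure the labels of all other copies and discard those copies. If $S$ is the set of observed labels, what remains is
$$(n-|S|)^{-1/2}\sum_{u\notin S}\big(|u\rangle|\phi_u\rangle\big)^{\otimes j}.$$
Subtract the first label from the other $j-1$ modulo $n$, and discard those label registers. The result has squared overlap $1-|S|/n\ge1-m/n=1-o(1)$ with $|\psi_j\rangle$. ∎

**Lemma 8 (Two star forests).** *Suppose the edges of $F$ can be colored red and blue so that every monochromatic component is a star with at most $k$ edges. Then $F$ is $k$-visible.*

*Proof.* Let $F_1,F_2$ be the two color classes, viewed as graphs on $V=V(F)$. Define
$$|\Psi_i\rangle=n^{-|V|/2}\sum_{x\in[n]^V}|x\rangle\bigotimes_{ab\in E(F_i)}|A_{x_ax_b}\rangle .$$
This is a tensor product over the components of $F_i$. An isolated vertex contributes a uniform superposition. A star with $j$ edges contributes the state $|\psi_j\rangle$ of Lemma 7, for $|\psi\rangle=|G\rangle$ and $|\phi_u\rangle=n^{-1/2}\sum_v|v,A_{uv}\rangle$. Both states can therefore be prepared to any constant accuracy from $O(n^{1-1/k})$ copies.

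Measure all edge bits of both states, and output $0$ unless they all equal $1$. Otherwise run a SWAP test on the two vertex registers, and output $+1$ if it accepts and $-1$ if it rejects. The unnormalized states entering the test are
$$|h_i\rangle=n^{-|V|/2}\sum_{x\in\operatorname{Hom}(F_i,G)}|x\rangle .$$
On exact states, the expected output is thus $\langle h_1|h_2\rangle^2=t(F,G)^2$. Preparation errors add an arbitrarily small bias. Average constantly many repetitions, truncate at $0$, and take the square root. ∎

### 2.3 Subdividing edges

**Lemma 9.** *Let $ab$ be an edge of $F$, and obtain $F_\ell$ by replacing it with a path of $\ell$ edges. If $F_\ell$ is $k$-visible for every $\ell\ge5$, then so is $F$.*

*Proof.* Give $\mathbb R^n$ the inner product $\langle f,g\rangle=\frac1n\sum_uf(u)g(u)$. The operator $T=A/n$ is symmetric with norm at most $1$.

Fix the images of all vertices of $F$ other than $a$ and $b$. Since $F$ is simple, the product of the indicators of the edges other than $ab$ factors as $f(x_a)g(x_b)$, with $f$ and $g$ taking values in $\{0,1\}$. Averaging over the fixed images gives
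$$t(F,G)=\mathbb E\langle f,Tg\rangle,\qquad t(F_\ell,G)=\mathbb E\langle f,T^\ell g\rangle .$$
Given $\eta>0$, choose $s$ with $|z(1-z^4)^s|\le\eta$ on $[-1,1]$, and expand $z-z(1-z^4)^s=\sum_{\ell\ge5}c_\ell z^\ell$. Then
$$\Big|t(F,G)-\sum_\ell c_\ell\, t(F_\ell,G)\Big|\le\eta$$
for every $G$. The sum is finite and its coefficients depend only on $\eta$, so it can be estimated term by term. ∎

*Proof of Theorem 6.* Every graph in $\mathcal F_1$ is a union of two matchings, so Lemma 8 settles $k=1$.

Let $k\ge2$. Applying Lemma 9 to one edge at a time, it suffices to treat graphs obtained from $F$ by replacing every edge with a path of at least five edges. At each original vertex, color at most $k$ incident edges red and at most $k$ blue. This prescribes the colors of the first and last edge of each path. Color the path alternately if that fits. Otherwise give its second and third edges the same color, and alternate everywhere else.

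In both cases, each end edge differs in color from its neighbor on the path. A monochromatic component is therefore either a star with at most $k$ edges centered at an original vertex, or a path with at most two edges. Lemma 8 applies. ∎

## 3 Patterns of higher degree are invisible

### 3.1 Indistinguishable ensembles

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its densities are
$$t(F,W)=\int\prod_{ab\in E(F)}W(x_a,x_b)\,dx.$$
A graph is identified with its step-function graphon, which has the same densities. To sample the random graph $\mathbb G(n,W)$, draw independent uniform points $x_1,\dots,x_n\in[0,1]$ and join each pair $u\ne v$ independently with probability $W(x_u,x_v)$.

Write $W\equiv_kW'$ if $t(F,W)=t(F,W')$ for all $F\in\mathcal F_k$, and set
$$\rho_W=\mathbb E_{G\sim\mathbb G(n,W)}\,|G\rangle\langle G|^{\otimes m}.$$

**Theorem 10.** *If $W\equiv_kW'$, then $\|\rho_W-\rho_{W'}\|_1\le4\sqrt{(2m)^{k+1}/n^k}$. Distinguishing the two ensembles with constant advantage therefore requires $m=\Omega(n^{1-1/(k+1)})$.*

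*Proof.* Let $\Pi$ project onto the basis vectors in which no label appears in more than $k$ of the $2m$ vertex registers. For every $G$, measuring these registers gives independent uniform labels. So $\Pi$ rejects $\psi=|G\rangle\langle G|^{\otimes m}$ with probability $p\le\binom{2m}{k+1}n^{-k}$, and
$$\|\psi-\Pi\psi\Pi\|_1\le\|(I-\Pi)\psi\|_1+\|\Pi\psi(I-\Pi)\|_1\le2\sqrt p. \tag{1}$$
It remains to show that $\Pi\rho_W\Pi=\Pi\rho_{W'}\Pi$.

Take a row $(u_i,v_i,b_i)_{i\le m}$ and a column $(u_i',v_i',b_i')_{i\le m}$, both in the range of $\Pi$. The corresponding entry of $\rho_W$ is
$$n^{-2m}\Pr\big[A_{u_iv_i}=b_i\text{ and }A_{u'_iv'_i}=b'_i\text{ for all }i\big].$$
If these demands conflict or require a loop, the entry is zero for both graphons. Otherwise let $E_1$ and $E_0$ be the sets of pairs of distinct vertices required to be edges and non-edges. By inclusion–exclusion, the probability equals
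$$\sum_{S\subseteq E_0}(-1)^{|S|}\,t(E_1\cup S,W). \tag{2}$$
The graph $E_0\cup E_1$ is a union of two graphs of maximum degree at most $k$. For $k\ge2$, it lies in $\mathcal F_k$. For $k=1$, it is a union of two matchings and so lies in $\mathcal F_1$. Each $\mathcal F_k$ is closed under subgraphs, so (2) is the same for $W$ and $W'$. ∎

### 3.2 Two hard pairs

Let $W_{\rm bip}(x,y)$ indicate that $x$ and $y$ lie in different halves of $[0,1]$, and let $W_{\rm cl}=1-W_{\rm bip}$. These describe a complete bipartite graph and two disjoint cliques. A bipartite pattern $F$ with $c$ components has density $2^{c-|V(F)|}$ in both. Consequently,
$$W_{\rm bip}\equiv_1W_{\rm cl},\qquad t(H,W_{\rm bip})=0<t(H,W_{\rm cl})\quad\text{for non-bipartite }H. \tag{3}$$

For the second pair, let $a$ be a vertex of $H$ of maximum degree $\Delta\ge1$, with neighborhood $B$. For $i\in\{0,1\}$, form $H^i$ by replacing $a$ with vertices $a_S$, one for each $S\subseteq B$ with $|B\setminus S|\equiv i\pmod2$. The neighborhood of $a_S$ is $S$.

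**Lemma 11 (compare [Rob22]).** *If $F$ has maximum degree less than $\Delta$, then $t(F,H^0)=t(F,H^1)$. Also $t(H,H^0)>t(H,H^1)$, and if $H$ is its own core then $t(H,H^1)=0$.*

*Proof.* The two graphs have the same order, and both map homomorphically to $H$ by $a_S\mapsto a$. We count the lifts of a homomorphism $\psi:F\to H$.

Each $x\in\psi^{-1}(a)$ independently chooses a set $S\supseteq\psi(N_F(x))$ of the correct parity. If $\psi(N_F(x))\ne B$, both parities give equally many choices. If $\psi(N_F(x))=B$, there is one choice in $H^0$ and none in $H^1$.

The second case cannot occur when all degrees of $F$ are below $\Delta$. It does occur for every automorphism of $H$, including the identity. Finally, every endomorphism of a core is an automorphism. ∎

**Remark 12 (Classical samples).** The pairs seen in $m$ classical samples contain a cycle with probability at most $\sum_{\ell\ge3}n^\ell(2m/n^2)^\ell$. This is small when $m$ is a small multiple of $n$. Every forest $F$ has density $2^{-|E(F)|}$ in each of $W_{\rm bip}$, $W_{\rm cl}$ and the constant graphon $1/2$. By (2), distinguishing any two of these takes $\Omega(n)$ samples. Each task in Table 1 distinguishes two of them.

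### 3.3 The exact cost of $r$-fold intersection

Our arguments also show that the 3-fold intersection bound of [CNS24] is tight, and they extend it to any number of sets. Let $f:[N]\times[r]\to\{0,1\}$ indicate sets $S_1,\dots,S_r$.

**Corollary 13.** *For fixed $r\ge3$, deciding whether $\bigcap_aS_a$ is empty or has density at least $2^{-r}$ takes $\Theta(N^{1-1/\lceil r/2\rceil})$ copies of $|f\rangle$.*

*Proof.* Let $k=\lceil r/2\rceil$. Apply Lemma 7 twice, with $j=k$ and $|\phi_x\rangle=r^{-1/2}\sum_a|a,f(x,a)\rangle$. Proceed as in Lemma 8, requiring the outcomes $(1,1),\dots,(k,1)$ in one state and $(r-k+1,1),\dots,(r,1)$ in the other. The expected output is $r^{-2k}(|\bigcap_aS_a|/N)^2$, which gives the upper bound.

For the lower bound, draw the rows $f(x,\cdot)$ independently and uniformly, either all with an odd number of zeros or all with an even number. The intersection is empty in the first case. In the second it has density $2^{1-r}+o(1)$ with high probability. Any $r-1$ entries of a row are uniform in both cases, and $2(k-1)\le r-1$. So the averaged states agree on the subspace where no $x$ occurs more than $k-1$ times, and we conclude as in (1). ∎

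## 4 Classifying copy complexities

We use the facts on graph limits in Appendix A. In particular, $d_{\mathcal P}$ extends continuously to graphons when $\mathcal P$ is hereditary. Its zero set $\overline{\mathcal P}$ consists of the graphons $W$ for which $\mathbb G(n,W)\in\mathcal P$ almost surely for every $n$.

### 4.1 Hereditary properties and estimable parameters

For a hereditary property $\mathcal P$ and an estimable parameter $\varphi$, define
$$\varepsilon_k(\mathcal P)=\sup\{d_{\mathcal P}(W'):W'\equiv_kW\in\overline{\mathcal P}\},\qquad
\varepsilon_k(\varphi)=\tfrac12\sup_{W\equiv_kW'}|\varphi(W)-\varphi(W')|.$$

*Proof of Theorem 2.* Both sequences are non-increasing. Suppose one of them stayed above a positive constant. Choose a witnessing pair for each $k$ and pass to a convergent subsequence. The limits have all densities equal but different values of $d_{\mathcal P}$ or $\varphi$, contradicting continuity. Hence $\varepsilon_k\to0$.

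(i) Call two graphs *$r$-close* if their densities differ by at most $1/r$ on every $F\in\mathcal F_k$ with at most $r$ vertices. Let $\varepsilon>\varepsilon_k(\mathcal P)$. We claim that for some $r$, no graph in $\mathcal P$ of order $n\ge r$ is $r$-close to an $\varepsilon$-far graph of order $n$. Otherwise, a subsequential limit of counterexamples would give $W\equiv_kW'$ with $W\in\overline{\mathcal P}$ and $d_{\mathcal P}(W')\ge\varepsilon$, which is impossible.

The tester uses Theorem 6 to estimate these finitely many densities to within $1/(2r)$, with overall success probability at least $2/3$. It accepts if some $n$-vertex graph in $\mathcal P$ matches all estimates to within $1/(2r)$. By the claim, it is correct whenever the estimates are.

For $\varepsilon>\varepsilon_k(\varphi)$, the same argument gives an $r$ such that $r$-close graphs of order $n\ge r$ have $\varphi$-values within $2\varepsilon$. Output the midpoint of the range of $\varphi$ over the $n$-vertex graphs that match the estimates.

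(ii) If $\varepsilon<\varepsilon_k(\mathcal P)$, choose $W\equiv_kW'$ with $W\in\overline{\mathcal P}$ and $d_{\mathcal P}(W')>\varepsilon$. Then $\mathbb G(n,W)\in\mathcal P$ almost surely, while $\mathbb G(n,W')$ is $\varepsilon$-far with probability $1-o(1)$. A tester distinguishes the two ensembles, so Theorem 10 applies. For a parameter, use a pair with $|\varphi(W)-\varphi(W')|>2\varepsilon$. ∎

### 4.2 Subgraph-freeness

*Proof of Theorem 1.* (i) The upper bound is Theorem 6. For the lower bound, suppose $\kappa(H)=k+1\ge2$. Either $H$ has maximum degree greater than $2k$, or $k=1$ and $H$ contains an odd cycle. Lemma 11 or (3), respectively, gives $W\equiv_kW'$ with $t(H,W)<t(H,W')$. Thus $\varepsilon_k(t(H,\cdot))>0$, and Theorem 2(ii) applies.

(ii) For $H$-freeness, $\overline{\mathcal P}=\{W:t(H,W)=0\}$. We claim that $t(H,W)=0$ if and only if $t(K,W)=0$. Since $K\subseteq H$, we have $t(H,W)\le t(K,W)$. Conversely, $H$ is a subgraph of a graph obtained from $K$ by repeatedly duplicating vertices. By Cauchy–Schwarz, the density after a duplication is at least the square of the density before it. This proves the claim.

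It follows that $\varepsilon_{\kappa(K)}(\mathcal P)=0$, which gives the upper bound. If $\kappa(K)=k+1\ge2$, apply the construction in (i) to $K$. Because $K$ is a core, it yields $W\equiv_kW'$ with $t(K,W)=0<t(K,W')$. Hence $\varepsilon_k(\mathcal P)>0$. ∎

### 4.3 Properties with constant-copy testers

*Proof of Theorem 4.* If such an $r$ exists, estimate the relevant densities by Theorem 6 and decide as in Theorem 2(i).

Conversely, suppose a constant number $m$ of copies suffices. Let $\sigma_G$ be the average of $|G\rangle\langle G|^{\otimes m}$ over all relabelings of $G$. For two $n$-vertex graphs $G,G'$, let $\delta$ be their largest density difference over paths and even cycles with at most $4m$ vertices. We show that
$$\|\sigma_G-\sigma_{G'}\|_1=O_m(\delta+n^{-1/2}). \tag{4}$$
This proves the theorem, because the left side is at least $2/3$ when $G\in\mathcal P$ and $G'$ is $\varepsilon$-far.

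Let $\Pi$ be as in Theorem 10 with $k=1$. By (1), applying $\Pi$ costs $O_m(n^{-1/2})$. Write basis vectors as $|x,b\rangle$, with $x\in[n]^{2m}$ and $b\in\{0,1\}^m$. If $x$ and $y$ each have distinct entries, then $\mu(x,y)=\{(i,j):x_i=y_j\}$ is a partial bijection, and
$$\langle x,b|\sigma_G|y,b'\rangle=n^{-2m}\,p_G(\mu(x,y),b,b').$$
Here $p_G$ is the probability that a random injection of the labels into $V(G)$ satisfies the prescribed adjacencies. Replacing the injection by a random map changes $p_G$ by $O_m(1/n)$ and gives zero or a sum of the form (2). Densities multiply over components, so $|p_G-p_{G'}|=O_m(\delta+1/n)$.

Let $E_\mu$ be the 0/1 matrix indicating those pairs $(x,y)$ with $\mu(x,y)=\mu$. For a partial bijection $\nu$, let $J_\nu$ indicate all pairs in $[n]^{2m}\times[n]^{2m}$ with $x_i=y_j$ for every $(i,j)\in\nu$. Then
$$E_\mu=\sum_{\nu\supseteq\mu}(-1)^{|\nu\setminus\mu|}\,\Pi J_\nu\Pi .$$
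Up to permutations of its rows and columns, $J_\nu$ is a tensor product of $2m$ identity or all-ones matrices of size $n$. So $\|J_\nu\|_1=n^{2m}$ and $\|E_\mu\|_1=O_m(n^{2m})$. Summing over the $O_m(1)$ triples $(\mu,b,b')$ proves (4). ∎

## 5 Colorings and cuts

### 5.1 From densities to moments

Write $W_x=W(x,\cdot)$. The operator $(Tg)(x)=\langle W_x,g\rangle$ on real $L^2[0,1]$ is self-adjoint and Hilbert–Schmidt, and it satisfies $\|Tg\|_\infty\le\|g\|_2$. Primed symbols refer to $W'$.

**Lemma 14.** *Let $k\ge2$, $d=2k$ and $W\equiv_kW'$. There is an isometry $U$ from $(\ker T)^\perp$ onto $(\ker T')^\perp$, extended by zero on $\ker T$, such that $T'U=UT$, $T'=UTU^*$, and*
$$\int\prod_{i=1}^jTg_i=\int\prod_{i=1}^jT'Ug_i\qquad\text{for all }1\le j\le d\text{ and }g_1,\dots,g_j\in L^2. \tag{5}$$

*Proof.* For $\ell\ge3$, the cycle density $t(C_\ell,W)$ is the $\ell$th power sum of the eigenvalues of $T$. Hence $T$ and $T'$ have the same nonzero eigenvalues, with multiplicity.

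Fix a finite set $\Lambda$ of them. Let $V_\Lambda$ be the sum of their eigenspaces. Choose an orthonormal eigenbasis of $V_\Lambda$, represented by the bounded functions $\phi_i(x)=\lambda_i^{-1}\langle W_x,\phi_i\rangle$. On $V_\Lambda$, consider $T$ and the tensors $M_j(f_1,\dots,f_j)=\int f_1\cdots f_j$ for $1\le j\le d$. We claim that all their complete contractions equal the primed ones.

It suffices to treat connected contractions. One containing no $M_j$ is a power sum of the eigenvalues in $\Lambda$. Any other has the form
$$\int\prod_{e=ab\in E(\Gamma)}R_e(x_a,x_b)\,dx,\qquad R_e(x,y)=\sum_i\lambda_i^{s_e}\phi_i(x)\phi_i(y).$$
Here $s_e\ge0$, and $\Gamma$ is a multigraph of maximum degree at most $d$, possibly with loops.

We have $R_e(x,y)=\langle W_x,\gamma(T)W_y\rangle$, where $\gamma(\lambda)=\lambda^{s_e-2}$ on $\Lambda$ and $\gamma=0$ elsewhere. The function $\gamma$ is continuous on the common spectrum and vanishes at $0$. It is therefore a uniform limit there of polynomials without constant term. Since $\|W_x\|_2\le1$, the kernel $R_e$ is a uniform limit, including on the diagonal, of combinations of the kernels $\langle W_x,T^rW_y\rangle$ with $r\ge1$. These kernels describe paths of $r+2\ge3$ edges.

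The contraction is thus a limit of combinations of densities of subdivisions of $\Gamma$. These subdivisions are simple graphs in $\mathcal F_k$, and the coefficients are the same for $W$ and $W'$. This proves the claim.

By Fact 17, some isometry $V_\Lambda\to V'_\Lambda$ intertwines $T$ with $T'$ and preserves every $M_j$. Let $\Lambda$ increase through all nonzero eigenvalues. The eigenspaces are finite-dimensional, so a diagonal subsequence of these isometries converges on each of them. The limit defines $U$. Equation (5) holds when the $g_i$ are finite combinations of eigenfunctions, and the bound $\|Tg\|_\infty\le\|g\|_2$ extends it to all $g_i$. ∎

### 5.2 Colorability

*Proof of Theorem 3(i).* For the lower bound, (3) gives $\varepsilon_1>0$. Next take $H=K_{q+1}$ in Lemma 11. The graph $H^0$ contains $K_{q+1}$. The graph $H^1$ is $q$-colorable, since every $a_S$ misses a vertex of the clique $B$. Hence $\varepsilon_k>0$ whenever $2k<q$, and Theorem 2(ii) gives the bound.

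For the upper bound, let $k=\max\{2,q-1\}$ and $W'\equiv_kW\in\overline{\mathcal P}$. By Theorem 2(i), it suffices to show that $W'\in\overline{\mathcal P}$.

*Step 1: color classes of $W$.* Take $q$-colorable graphs converging to $W$, labeled as in Fact 15(c). Along a subsequence, the indicators of their color classes converge weakly to functions $f_j\ge0$ with $\sum_jf_j=1$. Since $T$ is compact, $\langle f_j,Tf_j\rangle=0$. Shrinking the supports of the $f_j$ gives a partition $I_1,\dots,I_q$ of $[0,1]$ with $W=0$ almost everywhere on each $I_j\times I_j$.

*Step 2: transferring all but two classes.* For $j\ge3$, let $L_j$ be the closure of $T(L^2(I_j))$. Every function in $L_j$ vanishes on $I_j$. Choose an orthonormal basis $(g_{j,i})_i$ of $L_j^\perp$, and set
$$s_j=\sum_i(Tg_{j,i})^2,\qquad s'_j=\sum_i(T'Ug_{j,i})^2.$$
Both sums are at most $1$, by Bessel's inequality for $W_x$ and $U^*W'_x$. For $f\in L^2(I_j)$ we have $\langle Tg_{j,i},f\rangle=\langle g_{j,i},Tf\rangle=0$. So $s_j$ vanishes on $I_j$.

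Let $Z_j=\{s_j'=0\}$ and $h=U^*\mathbf 1_{Z_j}$. For every $i$,
$$\langle Th,g_{j,i}\rangle=\langle\mathbf 1_{Z_j},T'Ug_{j,i}\rangle=0.$$
Thus $Th\in L_j$. In particular, $Th$ vanishes on $I_j$, and $Th=\lim_rTu_r$ for some $u_r\in L^2(I_j)$. It follows that
$$\int_{Z_j\times Z_j}W'=\langle h,Th\rangle=\lim_r\langle h,Tu_r\rangle=\lim_r\langle Th,u_r\rangle=0. \tag{6}$$

*Step 3: the remainder is bipartite.* Put $\omega=\prod_{j\ge3}s_j$ and $\omega'=\prod_{j\ge3}s_j'$, and let $D,D'$ be the corresponding multiplication operators. Expand the sums by dominated convergence and apply (5) with $2(q-2)+2\le2k$ factors. This gives
$$\langle Tf,DTg\rangle=\langle UTf,D'UTg\rangle\qquad\text{for all }f,g.$$
So $D$ and $U^*D'U$ have the same compression to $(\ker T)^\perp$. For every odd $\ell\ge3$,
$$\int\prod_{i\in\mathbb Z_\ell}\omega'(x_i)W'(x_i,x_{i+1})\,dx=\operatorname{tr}\big[(D'UTU^*)^\ell\big]=\operatorname{tr}\big[(DT)^\ell\big]=0. \tag{7}$$
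The last equality holds because $\omega$ is supported on $I_1\cup I_2$, where $W$ is bipartite.

Now sample $\mathbb G(n,W')$. By (6), the vertices whose points lie in $Z_j$ almost surely form an independent set. The vertices outside $Z_3\cup\dots\cup Z_q$ have $\omega'>0$, so by (7) they almost surely span no odd cycle. The graph is therefore $q$-colorable almost surely. ∎

### 5.3 Maximum cut

*Proof of Theorem 3(ii).* By Theorem 2, it suffices to show that $\varepsilon_k(\mathrm{mc})=\Theta(1/k)$ for $k\ge2$, with absolute constants. Let $d=2k$ and $\mathcal B=\{f\in L^2:|f|\le1\}$. The extension of $\mathrm{mc}$ to graphons is
$$\mathrm{mc}(W)=\tfrac14\Big(t(K_2,W)-\min_{f\in\mathcal B}\langle f,Tf\rangle\Big). \tag{8}$$

*Upper bound.* Let $W\equiv_kW'$, take $U$ from Lemma 14, and fix $f\in\mathcal B$. For $f',h\in\mathcal B$, define
$$u_h=f+U^*h,\qquad \Phi(f',h)=\langle U^*f'-f,Tu_h\rangle=\langle f',T'Uu_h\rangle-\langle f,Tu_h\rangle .$$
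By (5), the functions $Tu_h$ and $T'Uu_h$ have the same first $d$ moments. As $d$ is even, (5) also gives $\|TU^*h\|_d=\|T'h\|_d\le1$, so $\|Tu_h\|_d\le2$. Lemma 19 now implies, for every $h$,
$$\min_{f'\in\mathcal B}\Phi(f',h)\le\|Tu_h\|_1-\|T'Uu_h\|_1\le C/d .$$

The set $\mathcal B$ is convex and weakly compact, and $\Phi$ is affine and weakly continuous in each argument. By the minimax theorem, a single $f'\in\mathcal B$ satisfies $\Phi(f',h)\le C/d$ for all $h$. Taking $h=f'$ gives
$$\langle f',T'f'\rangle-\langle f,Tf\rangle\le C/d.$$
The edge densities agree. By (8) and symmetry, $|\mathrm{mc}(W)-\mathrm{mc}(W')|\le C/(4d)$.

*Lower bound.* Take $X,X'$ from Fact 18, and replace each by a uniform sign with probability $1/2$. They remain symmetric with equal first $d$ moments. Their absolute means are now at least $1/2$ and still differ by $\Omega(1/d)$.

Realize $X$ as a function on $[0,1]$, and put $W(x,y)=\frac12(1-X(x)X(y))$. Define $W'$ from $X'$ in the same way. Since
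$$t(F,W)=2^{-|E(F)|}\sum_{S\subseteq E(F)}(-1)^{|S|}\prod_{a\in V(F)}\mathbb E\big[X^{\deg_S(a)}\big],$$
we have $W\equiv_kW'$. The form $\langle f,Tf\rangle=\frac12\big((\int f)^2-(\int fX)^2\big)$ is minimized over $\mathcal B$ at $f=\operatorname{sgn}X$. Hence $\mathrm{mc}(W)=\frac18\big(1+(\mathbb E|X|)^2\big)$, and the two maximum cut densities differ by $\Omega(1/d)$. ∎

## Appendix A: Useful facts

Write $W_i\to W$ if $t(F,W_i)\to t(F,W)$ for every $F$. For sequences of graphs, we also require the orders to tend to infinity. Formally, a bounded graph parameter is *estimable* if it converges along every convergent sequence of graphs.

**Fact 15 (Graph limits [LS06, BCLSV08, Lov12]).**

*(a) Every sequence of graphons has a subsequence converging to a graphon.*

*(b) Almost surely, $\mathbb G(n,W)\to W$.*

*(c) If graphs $G_i$ converge to $W$, they can be labeled so that $\sup_{S,S'}\big|\int_{S\times S'}(G_i-W)\big|\to0$.*

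*(d) An estimable parameter has a continuous extension to graphons, given by $\varphi(W)=\lim\varphi(G_i)$ for $G_i\to W$.*

*(e) Densities are estimable, and so is $\mathrm{mc}$, with extension (8). For hereditary $\mathcal P$, the distance $d_{\mathcal P}$ is estimable [AS08, FN07, LS10].*

**Lemma 16.** *For hereditary $\mathcal P$, $d_{\mathcal P}(W)=0$ if and only if $\mathbb G(n,W)\in\mathcal P$ almost surely for every $n$.*

*Proof.* The "if" direction follows from Fact 15(b). Suppose $d_{\mathcal P}(W)=0$, and take graphs converging to $W$. Their nearest members $G_i\in\mathcal P$ also converge to $W$. The probability that $\mathbb G(n,W)=F$ is the limit of the probability that $n$ random distinct vertices of $G_i$ induce $F$. By heredity, this is zero for $F\notin\mathcal P$. ∎

The next fact combines the first fundamental theorem for the orthogonal group [Wey39] with the separation of orbits of a compact group by invariant polynomials.

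**Fact 17.** *Consider two finite tuples of real tensors of corresponding orders, over Euclidean spaces of the same finite dimension. If all complete contractions of their tensor products agree, then an isometry carries one tuple to the other.*

The following is the dual form of Bernstein's bound on polynomial approximation of $|x|$.

**Fact 18 (see [CL11]).** *There is $c>0$ such that for every even $d\ge2$, some symmetric random variables $X,X'$ in $[-1,1]$ have the same first $d$ moments and satisfy $\mathbb E|X|-\mathbb E|X'|\ge c/d$.*

We need a converse that assumes only a moment bound.

**Lemma 19.** *Let $d\ge2$ be even. If $X,X'$ have the same first $d$ moments and $\mathbb EX^d\le2^d$, then $\big|\mathbb E|X|-\mathbb E|X'|\big|\le C/d$ for an absolute constant $C$.*

*Proof.* By Jackson's theorem, some polynomial $p$ of degree at most $d$ is within $C_0/d$ of $|x|$ on $[-8,8]$. The extremal property of Chebyshev polynomials gives $|p(x)|\le(8+C_0)(x/4)^d$ for $|x|\ge8$. In that range, also $|x|\le4(x/4)^d$. Thus for all real $x$,
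$$\big|p(x)-|x|\big|\le C_0/d+(12+C_0)(x/4)^d .$$
Under either distribution, the right side has expectation at most $C_0/d+(12+C_0)2^{-d}$. Since $\mathbb Ep(X)=\mathbb Ep(X')$, the claim follows. ∎
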